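# An Order Barrier for Computing Solution Paths of Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far higher-order schemes can reduce the cost of computing an $\epsilon$-accurate solution path of $\min_x f(x)+\lambda\Omega(x)$, with accuracy measured by the gradient norm. Let $\Omega(x)=\frac12\|x\|^2$, let $f$ be convex with bounded derivatives of every order $k\ge2$ and a bounded initial level set, and let the range of $\lambda$ contain $[\epsilon^{2/3},1]$. We prove that, in high dimension, every randomized algorithm that queries derivatives up to order three needs at least $c\,\epsilon^{-3/10}$ queries. Hence no Runge–Kutta or other Hessian-based method has fourth order uniformly in the dimension and the condition number. Third order is attainable: when third derivatives are Lipschitz, a regularized Newton scheme needs $\mathcal O(1+\epsilon^{-1/3}\log(\lambda_{\max}/\lambda_{\min}))$ Hessians. For prescribed grids with piecewise polynomial interpolation of fixed degree, the exponent $1/3$ is optimal.

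## 1. Introduction

Regularized estimation and bi-objective optimization both call for the solutions of a whole family of problems

$$x(\lambda):=\arg\min_{x\in\mathbb R^d}\{F_\lambda(x):=f(x)+\lambda\Omega(x)\},\qquad \lambda\in\Lambda:=[\lambda_{\min},\lambda_{\max}].$$

Throughout, $f$ is convex, $\Omega$ is $1$-strongly convex, and $\lambda_{\min}>0$. Following Liu and Grigas [10], we call $\hat x:\Lambda\to\mathbb R^d$ an *$\epsilon$-accurate solution path* if $\|\nabla F_\lambda(\hat x(\lambda))\|\le\epsilon$ for all $\lambda\in\Lambda$. We write $T:=\log(\lambda_{\max}/\lambda_{\min})$. Their condition number is $\tau:=1+1/\lambda_{\min}$ in this setting.

Liu and Grigas discretize a differential equation satisfied by $x(\cdot)$. With Lipschitz Hessians, their Euler method needs $\mathcal O(\epsilon^{-1})$ Hessian evaluations. With Lipschitz third derivatives, their trapezoid method needs

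$$\mathcal O\big(T(\epsilon^{-1/2}+\tau+\tau^{2/3}\epsilon^{-1/3})\big).\tag{1.1}$$

They point to Runge–Kutta methods as the next extension and report favorable experiments with one.

The leading term in (1.1) does not involve $\tau$. This matters because paths are usually followed down to very small $\lambda$. It also raises a question: does more smoothness keep yielding higher orders that are free of the condition number? We show that this works for exactly one more integer order.

### 1.1. Contributions

We say that a method has *uniform order $p$* on a class of problems if it needs $\mathcal O(\epsilon^{-1/p})$ queries, up to factors polynomial in $T$ and $\log(1/\epsilon)$, with constants independent of $d$ and $\Lambda$.

Our main contribution is a lower bound for infinitely smooth problems with the ridge penalty (Theorem 2.2). It holds for all randomized algorithms that receive exact derivatives up to order three, with no restriction on the query points or the form of the output. When $\Lambda\supseteq[\epsilon^{2/3},1]$, at least $c\,\epsilon^{-3/10}$ queries are needed, in dimension at most $1/\epsilon$. Uniform order above $10/3$ is therefore impossible. Convex quartic polynomials already require $c\,\epsilon^{-2/7}$ queries, which excludes order four.

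Our second contribution is a method of uniform order three that requires only Lipschitz third derivatives (Theorem 3.2). It improves the exponent in (1.1) and removes both terms involving $\tau$.

Our third contribution concerns methods that, like those of [10], fix the grid in advance and interpolate by polynomials of fixed degree. For them the best uniform order is exactly three (Theorem 4.1). For fully adaptive algorithms we do not determine the exact exponent of $1/\epsilon$, which lies between $3/10$ and $1/3$.

### 1.2. Related Literature

**Other path methods.** Giesen et al. [9] and Ndiaye et al. [12] bound the grid size of piecewise constant paths, and Zhu and Liu [15] analyze Newton and gradient path following for the ridge penalty. Dong, Grigas, and Gupta [6] obtain polylogarithmic complexity for analytic paths, with constants that depend on the instance. Our hard objectives are polynomials near their paths, so such constants cannot be uniform. Gärtner, Jaggi, and Maria [8] and Mairal and Yu [11] construct exact SVM and LASSO paths with exponentially many breakpoints. Their examples rely on nonsmoothness, whereas we must create bends while keeping every derivative bounded.

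**Lower bounds for a single problem.** Arjevani, Shamir, and Shiff [2] treat oracles whose order matches the smoothness. The closest result to ours is due to Dorn [7]. With bounded curvature and a Lipschitz derivative of any fixed order $p\ge3$, the randomized Hessian complexity of reaching objective gap $\epsilon$ is $\Theta(\epsilon^{-1/5})$. A path that reaches $\lambda\approx\epsilon$ contains an $\mathcal O(\epsilon)$-minimizer of $f$, and $1/5$ is the largest exponent we know of from earlier work for arbitrarily smooth problems. It leaves room for orders four and five.

**Related techniques.** Moving fronts are a standard obstacle to low-dimensional approximation [14]. Conditioning on the queried part of a random matrix is standard in matrix–vector lower bounds [3]. Gaussian perturbations and the cutoff in Lemma 2.4 also appear in [7]. Our upper bound uses Nesterov's observation that convexity controls the third derivative [13], which Doikov, Mishchenko, and Nesterov [5] applied to regularized Newton steps.

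### 1.3. Organization

Section 2 proves the lower bound, Section 3 analyzes the third-order method, and Section 4 treats prescribed grids. Two technical lemmas are proved in Appendix A.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $[N]:=\{1,\dots,N\}$. The $k$th derivative is $D^k$, and $D^3\phi(x)[u,v]$ is regarded as a vector. The standard basis vectors are $e_j$, and $\mathsf P_V$ is the orthogonal projection onto $V$.

## 2. Lower Complexity Bound for Infinitely Smooth Problems

A *query* at $x\in\mathbb R^d$ returns $D^kf(x)$ for $0\le k\le3$. An algorithm chooses its queries, and each value $\hat x(\lambda)$ of its output, as measurable functions of a random seed and the replies received. All other computation is free.

**Assumption 2.1.** We have $\Omega(x)=\frac12\|x\|^2$. The function $f$ is convex and $C^\infty$, with $\|D^kf(x)\|\le L_k$ for all $x$ and all $k\ge2$. The level set $\{f\le f(0)\}$ lies in the ball $\{\|x\|\le R\}$.

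**Theorem 2.2.** *For an integer $n\ge1$, let*

$$\beta_n:=1-\sum_{k=1}^{n-1}\frac1{k(k+1)(4k+3)}-\frac1{n(4n+3)}.$$

*There are constants $R$, $(L_k)_{k\ge2}$ and $c>0$, depending only on $n$, with the following property. Suppose that $\lambda_{\max}\ge1$ and $\epsilon,\lambda_{\min}\in(0,c]$. If a randomized algorithm makes at most*

$$c\,\min\{\epsilon^{-1/3},\lambda_{\min}^{-1/2}\}^{\beta_n}$$

*queries, then there is a problem satisfying Assumption 2.1, with $d\le1/\epsilon$, on which it returns an $\epsilon$-accurate path with probability less than $1/2$. On the ball of radius $R$, the function $f$ of this problem is a convex polynomial of degree $2n+2$.*

Direct summation gives $\beta_1=6/7$ and $\beta_{20}=0.9001\ldots>9/10$. For $\lambda_{\min}\le\epsilon^{2/3}$, these values give the bounds $c\,\epsilon^{-2/7}$ and $c\,\epsilon^{-3/10}$. The proof applies unchanged if $f$ is taken to be the polynomial itself on all of $\mathbb R^d$.

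**Remark 2.3.** The methods of [10] are given an accurate initial point. When $\lambda_{\max}\ge1$, gradient descent on $F_{\lambda_{\max}}$ from the origin finds one with $\mathcal O(\log(1/\epsilon))$ queries. From that point, Assumption 2.1 implies the assumptions of [10], with constants depending only on $R,L_2,L_3,L_4$. The theorem therefore covers their methods and all Runge–Kutta extensions. Taking $\lambda_{\min}=\epsilon^{2/3}$ shows that a guarantee of the form $\mathcal O(\tau^a\epsilon^{-1/p}+\tau^b)$, up to logarithms, requires $a\ge\frac9{20}-\frac3{2p}$ or $b\ge\frac9{20}$.

We first construct a path that makes excursions of size $\delta$ in many nearly orthogonal directions. We then attach an unknown vector to each excursion. The following lemma, proved in Appendix A.1, lets us work with polynomials.

**Lemma 2.4.** *Fix an integer $s$ and numbers $R,C_0>0$. There are constants $(L_k)_{k\ge2}$ and, in each dimension, smooth functions $\chi,\theta$ with the following property. If $Q$ is a convex polynomial of degree at most $s$ with $|Q|\le C_0$ on the unit ball, then $f:=\chi Q+\theta$ is convex, equals $Q$ on the ball of radius $R$, and satisfies $\|D^kf\|\le L_k$ for all $k\ge2$.*

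### 2.1. A Polynomial Whose Path Has Many Bends

For odd $q\ge3$, the solution of $Y^q+\nu Y=u$ bends near $u=0$ and varies slowly elsewhere. We let one variable drive many such equations with staggered offsets, so that they bend one after another. Each of these variables drives a further family with a smaller amplitude and a smaller $q$. Lowering the degree keeps the derivatives bounded as the amplitudes shrink.

Fix $n$. Let $A$ be a large constant depending only on $n$, chosen below, and let $\delta>0$ be small. Set $a_0:=1$, and for $\ell\in[n]$ set

$$q_\ell:=2(n-\ell)+3,\qquad a_\ell:=\delta^{1/(n-\ell+1)}.$$

Thus $a_\ell^{q_\ell-1}=\delta^2$, $q_n=3$ and $a_n=\delta$. Let $M_\ell$ be the largest integer such that

$$3M_\ell\,\kappa_\ell\,(3U_\ell)^{1/q_\ell}\le\tfrac1{10},\qquad\text{where } U_\ell:=AM_\ell,\quad \kappa_\ell:=U_\ell\,(a_\ell/a_{\ell-1})^2.\tag{2.1}$$

Then $M_\ell\le a_{\ell-1}/a_\ell$, and for small $\delta$ the number $M_\ell$ is of order $(a_{\ell-1}/a_\ell)^{1-1/(2q_\ell+1)}$. With $k=n-\ell+1$ we have $2q_\ell+1=4k+3$. The ratio $a_{\ell-1}/a_\ell$ equals $\delta^{-1/(k(k+1))}$ for $k<n$ and $\delta^{-1/n}$ for $k=n$. Hence, for some $c_1>0$ depending only on $n$,

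$$c_1\delta^{-\beta_n}\le N:=M_1\cdots M_n\le\delta^{-1}.\tag{2.2}$$

We build a tree with root $o$ at level $0$, and give every other vertex $v$ an offset $c_v$.

- For $\ell<n$, each vertex at level $\ell-1$ has $M_\ell$ children, with offsets $U_\ell+Ai$ for $i\in[M_\ell]$.
- Each vertex at level $n-1$ has $M_n$ *triples* of children, which are leaves. The $i$th triple has offsets $U_n+Ai-1$, $U_n+Ai$ and $U_n+Ai+1$.

There are $N$ triples in total. A vertex $v$ at level $\ell=\ell(v)$ carries a variable $y_v$, and we write

$$Y_v:=\frac{y_v}{a_\ell},\qquad \xi_v:=Y_v-\kappa_{\ell+1}\sum_{v'\text{ child of }v}Y_{v'},$$

except that $\xi_v:=0$ for leaves. Define the convex polynomial

$$P(y):=\delta^2\bigg[\frac12\|y\|^2-9Y_o+\frac12\sum_v a_{\ell(v)}^2\xi_v^2+\sum_{v\ne o}a_{\ell(v)}^2\bigg(\frac{Y_v^{q_{\ell(v)}+1}}{q_{\ell(v)}+1}+c_vY_v\bigg)\bigg].$$

**Lemma 2.5.** *We have $P(0)=0$ and $P(y)\ge\delta^2(\frac12\|y\|^2-9\|y\|-n)$. On the unit ball, $|P|$ is bounded by a constant depending only on $n$.*

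*Proof.* At level $\ell$ we have $0\le c_v\le3U_\ell$, so the last parenthesis in $P$ is at least $-(3U_\ell)^{1+1/q_\ell}$. By (2.1), the children of one vertex at level $\ell-1$ contribute at least $-a_{\ell-1}^2$ to the last sum. There are at most $1/a_{\ell-1}$ such vertices, so each level contributes at least $-1$. This proves the lower bound.

Now let $\|y\|\le1$. The power terms are bounded because $\delta^2a_\ell^2Y_v^{q_\ell+1}=y_v^{q_\ell+1}$. Each level has at most $3/\delta$ vertices and $a_\ell c_v\le3A$, so the linear terms are $\mathcal O(\delta^{3/2})$. Finally, for $v$ at level $\ell-1$,

$$a_{\ell-1}\xi_v=y_v-U_\ell\frac{a_\ell}{a_{\ell-1}}\sum_{v'\text{ child of }v}y_{v'}.$$

The coefficient of the sum is at most $A$, so the quadratic terms are $\mathcal O(\delta)$ by the Cauchy–Schwarz inequality. ∎

For $j\in[N]$, let $(\Pi y)_j$ be twice the middle variable of the $j$th triple minus its two outer variables. Then $\|\Pi\|=\sqrt6$. The next lemma shows that the image of the path under $\Pi$ visits every coordinate direction.

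**Lemma 2.6.** *There is an absolute constant $\omega\in(0,\frac12]$ such that the following holds for a suitable $A$ and all small $\delta$. For each $j\in[N]$ there are $\lambda_j\in[\delta^2,24\delta^2]$ and $\omega_j\in[\omega,\frac12]$ such that the minimizer $y^j$ of $P(y)+\frac{\lambda_j}2\|y\|^2$ satisfies*

$$\|\Pi y^j-\delta\omega_je_j\|\le\delta\omega/8.$$

*Proof.* Write $\lambda=(\nu-1)\delta^2$ with $\nu\in[2,25]$. The minimizer is continuous in $\nu$. Let $\pi(v)$ denote the parent of $v$. The optimality conditions are $\nu Y_o+\xi_o=9$ and

$$Y_v^{q_\ell}+\nu Y_v+\xi_v=u_v:=U_\ell\,\xi_{\pi(v)}-c_v\qquad(v\ne o,\ \ell=\ell(v)).\tag{2.3}$$

*Step 1: the feedback from the children is weak.* We claim that

$$|Y_v|\le\max\{1,|u_v|^{1/q_{\ell(v)}}\}\quad(v\ne o),\qquad |Y_v-\xi_v|\le\frac{1+|\xi_v|}{10}\quad(v\text{ not a leaf}).$$

We argue from the leaves upward. For a leaf, the first bound follows from (2.3). Suppose that it holds for the children $v'$ of $v$, which lie at level $\ell$. Since $|u_{v'}|\le3U_\ell(1+|\xi_v|)$, we get $|Y_{v'}|\le(3U_\ell)^{1/q_\ell}(1+|\xi_v|)$. There are at most $3M_\ell$ children, so (2.1) gives the second bound for $v$. If $|Y_v|\ge1$, that bound forces $\xi_v$ to have the sign of $Y_v$. Then (2.3) gives the first bound for $v$.

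Put $B:=3^{q_1}+78$ and require $A\ge4B$. For a vertex $v$ that is not a leaf, the second bound and (2.3) give

$$\xi_v\le\tfrac52\ \Rightarrow\ Y_v\le3,\ u_v\le B;\qquad\quad \xi_v\ge\tfrac12\ \Rightarrow\ Y_v\ge0.35,\ u_v>0.\tag{2.4}$$

The statements about $u_v$ apply when $v\ne o$.

*Step 2: if $v$ is not a leaf, then $\xi_v$ takes every value in $I:=[\frac12,\frac52]$ as $\nu$ varies.* By (2.4) and $\nu Y_o+\xi_o=9$, we have $\xi_o>\frac52$ at $\nu=2$ and $\xi_o<\frac12$ at $\nu=25$. Continuity gives the claim for the root.

Suppose that the claim holds for $\pi(v)$, and recall that $c_v\in[U_\ell,2U_\ell]$. When $\xi_{\pi(v)}=\frac52$, we have $u_v\ge U_\ell/2>B$, so $\xi_v>\frac52$. When $\xi_{\pi(v)}=\frac12$, we have $u_v<0$, so $\xi_v<\frac12$. Continuity gives the claim for $v$.

*Step 3: for each $\nu$, at most one vertex of each level $\ell<n$ has $\xi_v\in I$.* If $v\neq o$ and $\xi_v\in I$, then $0<u_v\le B\le U_\ell/4$ by (2.4). Hence $\xi_{\pi(v)}\in I$. The values of $u$ at siblings differ by at least $A>B$, so no sibling of $v$ has its $\xi$ in $I$. The claim follows by induction on $\ell$.

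*Step 4: localization.* Let $\psi_\nu$ be the inverse of $t\mapsto t^3+\nu t$, and let $u_j$ be the value of $u$ at the middle leaf of triple $j$. By (2.3),

$$(\Pi y)_j=\delta\varphi_\nu(u_j),\qquad \varphi_\nu(u):=2\psi_\nu(u)-\psi_\nu(u+1)-\psi_\nu(u-1).$$

We have $\psi_\nu''=-6\psi_\nu/(3\psi_\nu^2+\nu)^3$. Thus $\psi_\nu$ is strictly concave on $[0,\infty)$, and $\omega:=\min_{\nu\in[2,25]}\varphi_\nu(1)$ is positive. Also $\varphi_\nu(1)\le\psi_\nu(1)\le\frac12$. The formula for $\psi_\nu''$ gives $|\varphi_\nu(u)|\le C(1+|u|)^{-5/3}$ with an absolute constant $C$.

Fix $j$. By Step 2, applied to the parent of triple $j$, there is a $\nu$ for which $u_j=1$. This defines $\lambda_j$ and $\omega_j:=\varphi_\nu(1)$. It remains to bound $\sum_{i\ne j}\varphi_\nu(u_i)^2$.

The other triples with the same parent have $u_i=1+Ak$ for distinct nonzero integers $k$. They contribute at most an absolute constant times $A^{-10/3}$. We fix $A$ so that this is at most $\omega^2/128$.

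Triples with a different parent exist only if $n\ge2$. By Step 3 they have $|u_i|\ge U_n/2$, and $U_n$ is then of order $\delta^{-3/7}$. They contribute $\mathcal O(NU_n^{-10/3})=\mathcal O(\delta^{3/7})$, which is at most $\omega^2/128$ for small $\delta$. ∎

### 2.2. Hiding a Random Vector at Every Bend

Introduce variables $z\in\mathbb R^{N^3}$ and write $x=(y,z)$. For an $N^3\times N^3$ matrix $W$ and $w\in\mathbb R^N$, define

$$\Phi_W(w,z):=\langle z,Ww^{\otimes3}\rangle+5(\|w\|^2+\|z\|^2)^2,$$

$$Q_W(x):=P(y)+\tfrac{\delta^2}2\|z\|^2+\gamma\,\Phi_W(\Pi y,z),\qquad\gamma:=\omega/1100.$$

Suppose that $\|W\|\le3$, and let $\varrho^2:=\|w\|^2+\|z\|^2$. Along a unit direction $(w',z')$, the second derivative of the first term of $\Phi_W$ has absolute value at most

$$3\big(6\|z'\|\|w'\|\|w\|^2+6\|z\|\|w\|\|w'\|^2\big)\le18\varrho^2.$$

The second derivative of the other term is at least $20\varrho^2$. So $\Phi_W$ is convex, and clearly $0\le\Phi_W\le8\varrho^4$.

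By Lemma 2.5, $Q_W$ is a convex polynomial that is uniformly bounded on the unit ball, vanishes at the origin, and is positive for $\|x\|\ge n+18$. Set $R:=n+19$ and $f_W:=\chi Q_W+\theta$ as in Lemma 2.4. Then $f_W$ satisfies Assumption 2.1 whenever $\|W\|\le3$. We define $f_W$ by the same formula for all other $W$.

**Lemma 2.7.** *Suppose that $f=f_W$ with $\|W\|\le3$, and that $\|\nabla F_{\lambda_j}(\hat y,\hat z)\|\le\epsilon\le\gamma\delta^3$. Then $\hat w:=\Pi\hat y$ satisfies*

$$\|\hat w-\delta\omega_je_j\|\le\delta\omega/4\qquad\text{and}\qquad\|W\hat w^{\otimes3}-\zeta\|\le\epsilon/\gamma,$$

*where $\zeta:=-\big((\lambda_j+\delta^2)/\gamma+20\|\hat w\|^2+20\|\hat z\|^2\big)\hat z$.*

*Proof.* Since $P(y^j)\le0$, we have $\|y^j\|<R-1$. At $(y^j,0)$ only $\Phi_W$ contributes to $\nabla F_{\lambda_j}$. As $\|\Pi y^j\|\le\delta$, this gradient has norm at most $(3+20\sqrt6)\gamma\delta^3\le52\gamma\delta^3$.

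The function $F_{\lambda_j}$ is $\delta^2$-strongly convex, so $(\hat y,\hat z)$ lies within $53\gamma\delta$ of $(y^j,0)$. Since $53\sqrt6\,\gamma\le\omega/8$, Lemma 2.6 gives the first claim. The point $(\hat y,\hat z)$ also lies in the open ball where $f_W=Q_W$. There the $z$-component of $\nabla F_{\lambda_j}$ is $\gamma(W\hat w^{\otimes3}-\zeta)$, which gives the second claim. ∎

An accurate path must therefore predict $W\hat w^{\otimes3}$ at each of the $N$ bends. We now show that this requires a number of queries proportional to $N$.

*Proof of Theorem 2.2.* Let $c_0:=\gamma\omega^3/16$ and $\delta:=\max\{(\epsilon/c_0)^{1/3},\lambda_{\min}^{1/2}\}$. If $c$ is small enough, then the preceding lemmas apply and every $\lambda_j$ lies in $\Lambda$. Moreover, $d\le2N^3\le1/\epsilon$, and by (2.2) the algorithm makes at most $N/4$ queries.

Draw $W$ with independent $\mathcal N(0,N^{-3})$ entries. An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ [4, Theorem II.13]. Hence $\mathbb P(\|W\|\le3)\ge\frac12$. We fix the seed and reveal everything about the construction except $W$.

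Consider a query $(y,z)$, and let $w=\Pi y$. We strengthen the reply by revealing $W^{\mathsf T}z$ and the restriction of $W$ to

$$w\otimes\mathbb R^N\otimes\mathbb R^N+\mathbb R^N\otimes w\otimes\mathbb R^N+\mathbb R^N\otimes\mathbb R^N\otimes w.$$

These data determine the true reply. Indeed, a derivative of order at most three of $\langle z,W(w\otimes w\otimes w)\rangle$ leaves at least one of the four slots occupied by $z$ or $w$.

Let $V$ and $Z$ be the spans of all queried vectors $w$ and $z$. The replies reveal exactly the component of $W$ orthogonal to $Z^\perp\otimes(V^\perp)^{\otimes3}$ in the Frobenius inner product. Each query is determined by earlier replies, and orthogonal components of an isotropic Gaussian vector are independent. By induction on the queries, the component of $W$ in $Z^\perp\otimes(V^\perp)^{\otimes3}$ is therefore, given the replies, a centered isotropic Gaussian with variance $N^{-3}$ per coordinate.

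Now condition on the replies, which fixes the output. Since $\sum_j\|\mathsf P_Ve_j\|^2=\dim V\le N/4$, there is a first index $j$ with $\|\mathsf P_{V^\perp}e_j\|\ge\sqrt3/2$. Form $\hat w$ and $\zeta$ from $\hat x(\lambda_j)$, and let $\alpha:=\|\mathsf P_{V^\perp}\hat w\|^3$. All three are determined by the replies. If $\|W\|\le3$ and the algorithm succeeds, Lemma 2.7 gives

$$\alpha\ge(\delta\omega/2)^3,\qquad\|W\hat w^{\otimes3}-\zeta\|\le\epsilon/\gamma\le\alpha/2.\tag{2.5}$$

The projection of $\hat w^{\otimes3}$ onto $(V^\perp)^{\otimes3}$ has norm $\alpha$. Hence $\mathsf P_{Z^\perp}(W\hat w^{\otimes3}-\zeta)$ is a fixed vector plus $\alpha N^{-3/2}g$, where $g$ is standard Gaussian in $Z^\perp$ and $\frac34N^3\le\dim Z^\perp\le N^3$. Among balls of a given radius, the centered one has the largest Gaussian measure [1]. By Chebyshev's inequality, the conditional probability of (2.5) is thus at most

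$$\mathbb P\big(\|g\|^2\le N^3/4\big)\le\frac{2N^3}{(N^3/2)^2}=\frac8{N^3}.$$

Averaging over the replies and the seed, we find a matrix $W$ with $\|W\|\le3$ on which the success probability is at most $16/N^3<1/2$. ∎

## 3. A Third-Order Method and Complexity Analysis

We now show that order three is attainable, for a general regularizer and with only gradients and Hessians.

**Assumption 3.1.** The function $f$ is convex and $\Omega$ is $1$-strongly convex. The maps $D^3f$, $\nabla\Omega$, $\nabla^2\Omega$ and $D^3\Omega$ are $L$-Lipschitz. For all $\lambda\in\Lambda$, both $\|\nabla f(x(\lambda))\|$ and $\|\nabla\Omega(x(\lambda))\|$ are at most $G$. We take $L,G\ge1$.

The method uses the regularized Newton map

$$S_\lambda(x):=x-(\nabla^2F_\lambda(x)+\rho I)^{-1}\nabla F_\lambda(x).$$

**Algorithm 1.** The input is a point $x_0$ and a parameter $\eta>0$.

1. Set $h:=\eta/(2G)$, $\rho:=3L\eta^2$, $\lambda_{\rm end}:=\max\{\lambda_{\min},L\rho\eta/G\}$, $\lambda_0:=\lambda_{\max}$ and $k:=0$.
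2. While $\lambda_k>\lambda_{\rm end}$:
   - Set $\lambda_{k+2}:=\max\{\lambda_k/(1+2h),\lambda_{\rm end}\}$ and $\lambda_{k+1}:=(\lambda_k+\lambda_{k+2})/2$.
   - Set $x_i:=S_{\lambda_i}(S_{\lambda_i}(x_{i-1}))$ for $i=k+1,k+2$.
   - On $[\lambda_{k+2},\lambda_k]$, let $\hat x$ be the quadratic interpolant of the three pairs $(\lambda_i,x_i)$. Increase $k$ by $2$.
3. On $[\lambda_{\min},\lambda_k]$, set $\hat x:=x_k$.

**Theorem 3.2.** *There is an absolute constant $C\ge9$ with the following property. Suppose that Assumption 3.1 holds, $\epsilon\in(0,1]$, and $\|\nabla F_{\lambda_{\max}}(x_0)\|\le3\epsilon/(CL)$. Then Algorithm 1 with $\eta:=(\epsilon/(CL^2))^{1/3}$ returns an $\epsilon$-accurate path. It evaluates gradients and Hessians at no more than*

$$4+8GT\,(CL^2/\epsilon)^{1/3}$$

*points, and solves one linear system at each.*

Unlike the trapezoid method of [10], Algorithm 1 uses $\nabla\Omega$. It also needs an initial point that is more accurate by a factor $\mathcal O(L)$. The choice of $\eta$ ensures that $\eta$, $\rho$ and $L\rho\eta$ are at most $1$, and we assume these three bounds below.

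### 3.1. Regularized Newton Update Scheme

Part (i) of the next lemma is essentially Nesterov's inequality [13, Lemma 3].

**Lemma 3.3.** *Let $\phi$ be convex with a $\Gamma$-Lipschitz third derivative. For all $x$ and $s$:*

(i) $\|D^3\phi(x)[s,s]\|^2\le2\Gamma\|s\|^2\,s^{\mathsf T}\nabla^2\phi(x)s$;

(ii) $\|\nabla\phi(x+s)-\nabla\phi(x)-\nabla^2\phi(x)s\|^2\le\frac{2\Gamma}3\|s\|^2\,\langle\nabla\phi(x+s)-\nabla\phi(x),s\rangle$.

*Proof.* For a unit vector $u$ and all real $t$,

$$0\le s^{\mathsf T}\nabla^2\phi(x+tu)s\le s^{\mathsf T}\nabla^2\phi(x)s+t\,D^3\phi(x)[s,s,u]+\tfrac\Gamma2t^2\|s\|^2.$$

The discriminant of the right side is nonpositive, which gives (i). The vector in (ii) equals $\int_0^1(1-t)D^3\phi(x+ts)[s,s]\,dt$. Applying the Cauchy–Schwarz inequality and (i) gives (ii). ∎

The next lemma shows that a short step contracts the gradient, even when $\lambda$ is much smaller than $\rho$.

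**Lemma 3.4.** *Let $\phi$ be as in Lemma 3.3 and $\lambda$-strongly convex. Put $g:=\nabla\phi(x)$, $H:=\nabla^2\phi(x)$ and $s:=-(H+\rho I)^{-1}g$. If $\frac{2\Gamma}3\|s\|^2\le\rho$, then*

$$\|\nabla\phi(x+s)\|^2\le\frac\rho{\rho+\lambda}\|g\|^2.$$

*Proof.* Let $g_+:=\nabla\phi(x+s)$, $e:=g_+-g-Hs$ and $J:=\langle g_+-g,s\rangle\ge\lambda\|s\|^2$. Then $g_+=e-\rho s$ and $\langle e,s\rangle=J-s^{\mathsf T}Hs$. Lemma 3.3(ii) gives $\|e\|^2\le\rho J$. Therefore

$$\|g_+\|^2=\|e\|^2-2\rho J+\|g\|^2-\|Hs\|^2\le\|g\|^2-\big(\|Hs\|^2+\rho\lambda\|s\|^2\big).$$

The claim follows because $\|g\|^2\le(\|Hs\|+\rho\|s\|)^2\le(1+\rho/\lambda)(\|Hs\|^2+\rho\lambda\|s\|^2)$. ∎

Write $\bar\lambda:=\max\{1,\lambda\}$. Under Assumption 3.1, $D^3F_\lambda$ is Lipschitz with constant $\Gamma=2L\bar\lambda$.

**Lemma 3.5.** *Suppose that Assumption 3.1 holds and $\|\nabla F_{\lambda_0}(x_0)\|\le\rho\eta$. Then all iterates satisfy*

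$$\|\nabla F_{\lambda_k}(x_k)\|\le\rho\eta,\qquad\|x_{k+1}-x_k\|\le4\eta/\bar\lambda_{k+1}.$$

*Moreover, $\|\nabla\Omega(x_k)\|\le2G/\bar\lambda_k$ whenever $\lambda_k\ge\lambda_{\rm end}$.*

*Proof.* Suppose that the first bound holds at $k$, so that $\|x_k-x(\lambda_k)\|\le\rho\eta/\lambda_k$. On the exact path we have $\lambda\nabla\Omega=-\nabla f$, and hence

$$\|\nabla\Omega(x_k)\|\le G/\bar\lambda_k+L\rho\eta/\lambda_k.\tag{3.1}$$

If $\lambda_k\ge\lambda_{\rm end}$, then $L\rho\eta\le G\min\{1,\lambda_k\}$, which gives the last claim.

Let $\lambda:=\lambda_{k+1}$ and $m:=\rho+\min\{1,\lambda\}$. Since $\lambda_k-\lambda\le h\lambda$, we have

$$\|\nabla F_\lambda(x_k)\|\le\rho\eta+2Gh\lambda/\bar\lambda=\eta m.$$

A step from any point with this gradient bound has length

$$\|s\|\le\frac{\eta m}{\rho+\lambda}\le\min\{\eta,2\eta/\bar\lambda\}.$$

Thus $\frac{2\Gamma}3\|s\|^2\le\frac83L\eta^2\le\rho$, and Lemma 3.4 applies to both steps in turn. We obtain $\|\nabla F_\lambda(x_{k+1})\|\le\eta m\rho/(\rho+\lambda)\le\rho\eta$, which completes the induction. ∎

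### 3.2. Quadratic Interpolation

The usual interpolation bound involves the third derivative of $x(\cdot)$, which can grow with $\tau$ even on a logarithmic parameter scale. We estimate the residual directly instead. The proof is in Appendix A.2.

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, every quadratic piece of $\hat x$ satisfies $\|\nabla F_\lambda(\hat x(\lambda))\|\le C'L^2\eta^3$, where $C'$ is an absolute constant.*

*Proof of Theorem 3.2.* Let $C:=\max\{C',9\}$. The hypothesis on $x_0$ is exactly that of Lemma 3.5, and Lemma 3.6 covers the quadratic pieces.

If the final $\lambda_k$ exceeds $\lambda_{\min}$, then $\lambda_k\le L\rho\eta/G$, and (3.1) gives $\lambda_k\|\nabla\Omega(x_k)\|\le2L\rho\eta$. The residual on the constant piece is then at most $\rho\eta+2L\rho\eta\le9L^2\eta^3\le\epsilon$.

Finally, the loop runs at most $1+T/\log(1+2h)\le1+2GT/\eta$ times, with four evaluations each time. ∎

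## 4. The Exact Order on Prescribed Grids

The grid of Algorithm 1 depends only on $L$, $G$, $\epsilon$ and $\Lambda$. Among methods with such a grid and polynomial pieces of fixed degree, its order is optimal. This remains true if the pieces are computed with full knowledge of $f$.

**Theorem 4.1.** *There are constants $R$ and $(L_k)_{k\ge2}$, and for each integer $r\ge0$ a constant $c_r>0$, with the following property. Let $\lambda_{\max}\ge1$, and fix a partition of $\Lambda$ into $K$ intervals, where $2\le K\le\lambda_{\min}^{-1/2}$. Then there is a problem satisfying Assumption 2.1, with $d=1$, on which every $\epsilon$-accurate path that is a polynomial in $\lambda$ of degree at most $r$ on each interval has $\epsilon\ge c_rK^{-3}$.*

*Proof.* Let $\delta:=1/K$. The closure of some interval of the partition contains a set $[\lambda_*,\lambda_*+\delta^3]\subseteq[\delta^2,2\delta^2]$. Let

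$$Q(x):=\tfrac14(x-1)^4-\lambda_*x,$$

and obtain $f$ from Lemma 2.4 with $R=3$. Since $Q(\pm3)>Q(0)$, Assumption 2.1 holds.

We take $c_r\le1$, so we may assume that $\epsilon\le\delta^3$. For $\lambda=\lambda_*+\delta^3t$ with $t\in(0,1)$, we have $|F_\lambda'(1)|\le\delta^3$. Strong convexity gives $|\hat x(\lambda)-1|\le2\delta\le1$, so $f=Q$ near $\hat x(\lambda)$. Write $\hat x(\lambda)=1+\delta Y(t)$ and $\nu:=\lambda_*/\delta^2\in[1,2]$. Then $Y$ is a polynomial of degree at most $r$, and

$$F_\lambda'(\hat x(\lambda))=\delta^3\big(Y(t)^3+(\nu+\delta t)Y(t)+t\big).$$

The polynomial in parentheses is never identically zero. If $\deg Y\ge1$, then $Y^3$ has the strictly largest degree. If $Y$ is constant, vanishing at $t=0$ forces $Y=0$, which leaves $t$.

Its supremum norm on $[0,1]$ is continuous in $(Y,\nu,\delta)$. It tends to infinity with the coefficients of $Y$, uniformly over $(\nu,\delta)\in[1,2]\times[0,1]$. It therefore has a positive minimum that depends only on $r$. ∎

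## 5. Conclusion

Uniformly in the dimension and the condition number, the first- and second-order methods of Liu and Grigas can be improved to third order. No amount of smoothness allows an algorithm using derivatives up to order three to reach fourth order. On prescribed grids with polynomial pieces of fixed degree, the best order is exactly three. For adaptive algorithms on infinitely smooth problems it lies between $3$ and $10/3$, and its exact value remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.4

Restrict $Q$ to lines through the origin. Equivalence of norms on univariate polynomials of degree at most $s$ bounds each homogeneous part of $Q$ on the unit ball. Polarization then bounds the associated symmetric multilinear forms. Hence $Q$ and all its derivatives are bounded on the ball of radius $3R$, independently of the dimension.

Let $\chi$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$. By the chain and product rules, every derivative of $\chi Q$ has a dimension-free bound. Let $C_1$ be such a bound for the Hessian.

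Put $\theta(x):=C_1\theta_0(\|x\|^2)$, where $\theta_0$ is smooth, convex and nondecreasing, vanishes on $(-\infty,R^2]$, and has slope $1$ on $[4R^2,\infty)$. Then $\theta$ is convex, its derivatives of order at least two have dimension-free bounds, and $\nabla^2\theta=2C_1I$ for $\|x\|\ge2R$. The Hessian of $\chi Q+\theta$ is therefore positive semidefinite both for $\|x\|<2R$ and for $\|x\|\ge2R$. ∎

### A.2. Proof of Lemma 3.6

In this proof, $\lesssim$ hides absolute constants. Consider a piece with midpoint $\lambda$ and half-width $\Delta\le h\lambda\le\eta\lambda$. Its parameter values differ by a factor of at most $2$. Let $x_c$ and $x_\pm$ be the iterates at $\lambda$ and $\lambda\pm\Delta$, and put

$$s_\pm:=x_\pm-x_c,\qquad v_1:=\tfrac12(s_+-s_-),\qquad v_2:=s_++s_-,\qquad v(t):=tv_1+\tfrac12t^2v_2.$$

We must bound $E(t):=\nabla F_{\lambda+t\Delta}(x_c+v(t))$ for $|t|\le1$. By Lemma 3.5, $\|E(t)\|\le\rho\eta$ at $t=0,\pm1$, and $\|s_\pm\|\lesssim\eta/\bar\lambda$.

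Let $\phi:=F_\lambda$, $H:=\nabla^2\phi(x_c)$ and $\tilde H:=H+\rho I$, and write $|u|^2:=u^{\mathsf T}\tilde Hu$. With $m:=\rho+\min\{1,\lambda\}$, we have

$$L\eta^2\le\rho\le m\le\min\{2,\rho+\lambda\},\qquad\tilde H\succeq(\rho+\lambda)I.$$

*First differences.* Since $\nabla\phi(x_\pm)=E(\pm1)\mp\Delta\nabla\Omega(x_\pm)$, Lemma 3.5 gives

$$\|\nabla\phi(x_\pm)-\nabla\phi(x_c)\|\lesssim\rho\eta+Gh\lambda/\bar\lambda\lesssim\eta m.$$

By Lemma 3.3(ii), the remainders $e_\pm:=\nabla\phi(x_\pm)-\nabla\phi(x_c)-Hs_\pm$ satisfy $\|e_\pm\|\lesssim\sqrt{Lm}\,\eta^2\le\eta m$. Thus $\|\tilde Hs_\pm\|\lesssim\eta m$, and

$$|v_1|,\ |v_2|\lesssim\eta\sqrt{m/\bar\lambda}.\tag{A.1}$$

*Second difference.* We have the identity

$$E(1)-2E(0)+E(-1)=Hv_2+e_++e_-+\Delta\big(\nabla\Omega(x_+)-\nabla\Omega(x_-)\big).$$

The left side and $\rho v_2$ both have norm $\lesssim\rho\eta\lesssim\sqrt{Lm}\,\eta^2$. The last term has norm $\lesssim L\eta^2\lambda/\bar\lambda\le Lm\eta^2$. Hence $\|\tilde Hv_2\|\lesssim L\sqrt m\,\eta^2$, which gives

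$$|v_2|\le\frac{\|\tilde Hv_2\|}{\sqrt{\rho+\lambda}}\lesssim L\eta^2,\qquad\lambda\|v_2\|\le\|\tilde Hv_2\|\lesssim L\eta^2.\tag{A.2}$$

*Third derivatives.* Lemma 3.3(i) gives $\|D^3\phi(x_c)[u,u]\|\lesssim\sqrt{L\bar\lambda/(\rho+\lambda)}\,|u|^2$. Polarization in the Hilbert norm $|\cdot|$ extends this to

$$\|D^3\phi(x_c)[u,u']\|\lesssim\sqrt{L\bar\lambda/(\rho+\lambda)}\,|u|\,|u'|.$$

Using (A.1) for the first argument and (A.2) for the second, we obtain

$$\|D^3\phi(x_c)[v_i,v_2]\|\lesssim L^{3/2}\eta^3\qquad(i=1,2).\tag{A.3}$$

*Conclusion.* Taylor expansion at $x_c$, with $v=v(t)$, gives

$$E(t)=\nabla\phi(x_c)+Hv+\tfrac12D^3\phi(x_c)[v,v]+t\Delta\big(\nabla\Omega(x_c)+\nabla^2\Omega(x_c)v\big)+\mathrm{rem}(t),$$

where $\|\mathrm{rem}(t)\|\lesssim L\bar\lambda\|v\|^3+\Delta L\|v\|^2\lesssim L\eta^3$. The explicit terms of degree greater than two in $t$ are

$$\tfrac12t^3D^3\phi(x_c)[v_1,v_2]+\tfrac18t^4D^3\phi(x_c)[v_2,v_2]+\tfrac12t^3\Delta\nabla^2\Omega(x_c)v_2.$$

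By (A.2) and (A.3), their norm is $\lesssim L^2\eta^3$. So on $[-1,1]$, the function $E$ is within $\mathcal O(L^2\eta^3)$ of a vector-valued quadratic polynomial. At $t=0,\pm1$, that polynomial has norm at most $\rho\eta+\mathcal O(L^2\eta^3)\lesssim L^2\eta^3$. Lagrange's formula extends this bound to $[-1,1]$, and therefore $\|E(t)\|\lesssim L^2\eta^3$. ∎
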